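\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\cmu}{\underline{c}_{\mu}}
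\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vr}{\operatorname{vr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\RepTree}{\ensuremath{\mathtt{RepTree}}}
\newcommand{\RepTreeUCB}{\ensuremath{\mathtt{RepTreeUCB}}}
\newcommand{\RepRidge}{\ensuremath{\mathtt{RepRidge}}}
\newcommand{\RepLinUCB}{\ensuremath{\mathtt{RepLinUCB}}}
\newcommand{\algc}[1]{\hfill\(\triangleright\) {\footnotesize #1}}

\title{Nearly Minimax Replicable Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of replicable stochastic linear bandits up to logarithmic factors. Here $\rho$-\emph{replicability} means that rerunning the algorithm with the same seed on fresh rewards changes its action sequence with probability at most $\rho$. For general action sets in $\R^d$ chosen by an oblivious adversary, the best previous regret bound is $\tO(d^3\sqrt T/\rho)$. We first construct \RepTree, a sequential regression estimator that makes low-rank corrections on a dyadic schedule. All of its outputs are jointly replicable, and its confidence radius is $\tO(d/\rho)$. The resulting optimistic algorithm, \RepTreeUCB, has regret $\cO\big((\log 2d)^{3/2}(d\log T)^{3/2}\sqrt T/\rho\big)$. We then prove two lower bounds. Every $\rho$-replicable algorithm has worst-case regret $\Omega(\min\{T,d^{3/2}\sqrt T/\rho\})$ on the unit ball. For long horizons it has worst-case regret $\Omega((d\log T)^{3/2}\sqrt T/\rho)$, even with two actions per round. Hence the exponents of $d$, $T$, $\rho$ and $\log T$ in the upper bound are all optimal. The optimal algorithm uses a rounding step that we do not know how to implement efficiently; a variant with a polynomial-time estimator has regret $\tO(d^2\sqrt T/\rho)$. Finally, the $\tO(d^{3/2}\sqrt T/\rho)$ bound extends to generalized linear bandits.
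\end{abstract}

\section{Introduction}
\label{sec:intro}

A randomized learning algorithm is replicable if, once its seed is fixed, its output is unlikely to change when the data are redrawn. The definition is due to \citet{impagliazzo}, and \citet{bun} related it to differential privacy and adaptive generalization. Its statistical cost is well understood for several one-shot problems. For example, \citet{hopkins} showed that the cost of replicable mean estimation in high dimension is governed by the surface area of tilings of space.

Bandit problems are harder in this respect, because the learner takes many decisions and every one of them must be reproduced. \citet{esfandiari} introduced replicable bandits and obtained regret $\tO(d^4\sqrt T/\rho^2)$ for linear bandits with a fixed infinite action set. For a fixed set of $K$ arms, they and \citet{komiyama} gave bounds that grow polynomially with $K$. \citet{deb} designed the optimistic algorithm \RepLinUCB, which allows the action set to change over time and has regret $\tO((d+d^3/\rho)\sqrt T)$. They observed that lower bounds of order $\sqrt T/\rho$ \citep{ahmadi,komiyama} settle the dependence on $\rho$, and they left the dependence on $d$ open. Without replicability the minimax regret is $\widetilde\Theta(d\sqrt T)$ \citep{dani,abbasi}.

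In this paper we show that the optimal dependence is $d^{3/2}$. The closest prior work is \citet{deb}, whose setting and optimistic action rule we keep. Their algorithm rounds all $d$ coordinates of the ridge estimate at each of about $d\log T$ policy updates, and each rounding is an opportunity for two runs to separate. Our estimator is also updated about $d\log T$ times, but it rounds only $\cO(\log 2d)$ coordinates per update on average. A dyadic schedule prevents the rounding errors from accumulating.

The \textbf{main contributions} are as follows.
\begin{enumerate}
\item \textbf{Sequential Regression:} \RepTree\ (Algorithm~\ref{alg:tree}) reports an estimate in every round, and later covariates may depend on earlier reports. The entire sequence of reports is $\rho$-replicable, and each has error $\tO(d/\rho)$ in the norm of the current Gram matrix (Theorem~\ref{thm:tree}).
\item \textbf{Linear Bandits:} \RepTreeUCB\ (Algorithm~\ref{alg:ucb}) is $\rho$-replicable and has regret $\tO(d^{3/2}\sqrt T/\rho)$, which improves on \citet{deb} by a factor of $d^{3/2}$. With a polynomial-time estimator the improvement is a factor of $d$ (Theorem~\ref{thm:main}).
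\item \textbf{Lower Bounds:} Regret $\Omega(\min\{T,d^{3/2}\sqrt T/\rho\})$ is unavoidable on the unit ball (Theorem~\ref{thm:ball}). With two actions per round and a long horizon, regret $\Omega((d\log T)^{3/2}\sqrt T/\rho)$ is unavoidable (Theorem~\ref{thm:two}). The latter matches the upper bound within a factor $\cO((\log 2d)^{3/2})$.
\item \textbf{Generalized Linear Bandits:} We improve the regret of \citet{deb} in this setting from $\tO\big(\frac{k_\mu}{\cmu}d^3\sqrt T/\rho\big)$ to $\tO\big(\frac{k_\mu}{\cmu}d^{3/2}\sqrt T/\rho\big)$, where $k_\mu$ and $\cmu$ bound the slope of the link function (Theorem~\ref{thm:glm}).
\end{enumerate}

\textbf{Recent Work.} \citet{dueling} obtain regret $\tO(d^3\sqrt T/(c_\mu\rho))$ for replicable linear dueling bandits. We know of no smaller exponent of $d$ for general action sets. \citet{cost} determine the worst-case dependence on $K$ of gap-dependent regret in replicable $K$-armed bandits. Their algorithm replicates one vector of estimates in each of $\cO(\log T)$ elimination phases, which relies on the arms being fixed. \citet{composition} show that composing $k$ replicable algorithms adaptively can multiply the sample size by $k^2$. Thus no general composition theorem can replace the union bound over batches in the analysis of \RepLinUCB.

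\section{Preliminaries}
\label{sec:prelim}

In each round $t\in[T]$ the learner is shown a compact set $A_t\subset\R^d$, picks $a_t\in A_t$, and receives a reward $r_t$. The adversary is oblivious: $A_1,\dots,A_T$ are fixed beforehand and revealed one at a time. An algorithm is a measurable function of its observations and a random seed $\omega$. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_V^2=x^\top Vx$.

\textbf{Linear Bandits.} We include a known link function $\mu$ so that one notation covers both of our settings. Except in Section~\ref{sec:glm}, the reader may take $\mu(x)=x$ and $k_\mu=1$, which is the \emph{linear case}.

\begin{assumption}
\label{asmp:main}
All actions have norm at most $L$, and $r_t=\mu(\ip{a_t}{\ts})+\varepsilon_t$, where $\|\ts\|\le S$ and $\mu:\R\to\R$ is $k_\mu$-Lipschitz. The noise $\varepsilon_t$ is drawn, using randomness independent of $\omega$, from a distribution that may depend on $(a_1,r_1,\dots,a_{t-1},r_{t-1},a_t)$. Each such distribution is $\sigma$-sub-Gaussian: $\E e^{\gamma\varepsilon_t}\le e^{\sigma^2\gamma^2/2}$ for all $\gamma\in\R$.
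\end{assumption}

The regret is
\[
\Reg(T):=\sum_{t=1}^T\Big(\max_{a\in A_t}\mu(\ip{a}{\ts})-\mu(\ip{a_t}{\ts})\Big).
\]
Let $G$ be an upper bound on the regret of one round. One can always take $G=2k_\mu LS$, and $G=1$ if the mean rewards lie in $[0,1]$.

\textbf{Confidence Bounds.} Fix $\lambda>0$ and $\delta\in(0,1)$. Let $V_t:=\lambda I+\sum_{s<t}a_sa_s^\top$ and
\[
D:=d\log\Big(1+\frac{TL^2}{\lambda d}\Big),\qquad
H:=1+\lceil\log_2d\rceil,\qquad
\beta:=\sigma\sqrt{D+2\log(1/\delta)}+\sqrt\lambda\,S .
\]
We use Lemmas 10 and 11 and Theorem 1 of \citet{abbasi}. The lemmas give, for every action sequence,
\begin{equation}
\label{eq:potential}
\log\frac{\det V_{T+1}}{\lambda^d}\le D,\qquad
\sum_{t=1}^T\min\big\{1,\|a_t\|_{V_t^{-1}}^2\big\}\le2D .
\end{equation}
The theorem states that, with probability at least $1-\delta$, we have $\|\sum_{s<t}a_s\varepsilon_s\|_{V_t^{-1}}^2\le\sigma^2\log(\det V_t/(\lambda^d\delta^2))$ for all $t$. On this event
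\begin{equation}
\label{eq:selfnorm}
\Big\|\sum_{s<t}a_s\varepsilon_s-\lambda\ts\Big\|_{V_t^{-1}}\le\beta\qquad\text{for all }t\in[T].
\end{equation}

\textbf{Replicability.} We use the definition of \citet{esfandiari}.

\begin{definition}[\textbf{Replicable Bandit}]
An algorithm is $\rho$-replicable if, on every instance, two runs with a common seed and independent reward randomness choose the same actions in all $T$ rounds with probability at least $1-\rho$.
\end{definition}

\section{Replicable Sequential Regression}
\label{sec:tree}

We begin with the estimator. It takes as input a \emph{base estimator}, that is, a deterministic rule that computes $\hth_t\in\R^d$ from $(a_s,r_s)_{s<t}$. Two properties of this rule matter.

\begin{definition}[\textbf{Accuracy and Stability}]
\label{def:base}
A base estimator is \emph{$\beta_0$-accurate} if, for any algorithm choosing the actions, with probability at least $1-\delta$ we have $\|\hth_t-\ts\|_{V_t}\le\beta_0$ for all $t\in[T]$. It is \emph{$\nu$-stable} if, for all deterministic actions $a_1,\dots,a_{t-1}$ and every conditionally $\sigma$-sub-Gaussian noise sequence,
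\[
\E\,\big\langle v,V_t^{1/2}(\hth_t-\hth_t^\circ)\big\rangle^2\le\nu^2\|v\|^2\qquad\text{for all }v\in\R^d .
\]
Here $\hth^\circ_t$ is computed from the same actions and the noiseless rewards $\mu(\ip{a_s}{\ts})$.
\end{definition}

In the linear case the ridge estimator $\hth_t=V_t^{-1}\sum_{s<t}a_sr_s$ is $\beta$-accurate and $\sigma$-stable; see Appendix~\ref{app:ucb}.

We round with random balls. Fix a radius $\alpha>0$ and draw a unit-rate Poisson process on $\R^k\times[0,\infty)$, whose points we view as locations with arrival times. Let $Q(z)$ be the first location to arrive within distance $\alpha$ of $z$. Then, for fixed $z,z'\in\R^k$,
\begin{equation}
\label{eq:round}
\|Q(z)-z\|\le\alpha,\qquad
\PP\big(Q(z)\ne Q(z')\big)\le\frac{2\sqrt k\,\|z-z'\|}{\alpha}.
\end{equation}
This is the ball partition of \citet{charikar}, and also an instance of min-wise sampling \citep{broder}. Lemma~\ref{lem:round} recalls the proof. The seed is $\omega=(\omega_1,\omega_2,\dots)$, where the $\omega_n$ are independent and each contains one such process for every $k\le d$. We write $Q_n$ for the rounding defined by $\omega_n$.

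\begin{algorithm}[t]
\caption{Replicable Sequential Regression by Dyadic Corrections (\RepTree)}
\label{alg:tree}
\begin{algorithmic}[1]
\REQUIRE Radius $\alpha$, current Gram matrix $V_t$, current base estimate $\hth_t$. The state is kept between calls and starts at $n=0$, $U_0=\lambda I$, $\tth_0=0$. Eigenvectors and bases are chosen by a fixed rule.
\WHILE{$U_n^{-1/2}V_tU_n^{-1/2}$ has a unit eigenvector $v$ with eigenvalue at least $2$}
  \STATE $w_{n+1}\gets U_n^{1/2}v$, \ $U_{n+1}\gets U_n+w_{n+1}w_{n+1}^\top$, \ $n\gets n+1$ \algc{Rank-one update} \label{line:rankone}
  \STATE $\ell(n)\gets\max\{j\le H-1:2^j\text{ divides }n\}$, \ $p\gets n-2^{\ell(n)}$ \algc{Level and parent} \label{line:parent}
  \IF{$\ell(n)=H-1$}
    \STATE $O_n\gets I_d$ \algc{Correct every direction}
  \ELSE
    \STATE Let the columns of $O_n$ be an orthonormal basis of $\operatorname{span}\{U_n^{-1/2}w_j:p<j\le n\}$ \label{line:span}
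  \ENDIF
  \STATE $z_n\gets O_n^\top U_n^{1/2}(\hth_t-\tth_p)$ \algc{Whiten and project} \label{line:project}
  \STATE $\tth_n\gets\tth_p+U_n^{-1/2}O_n\,Q_n(z_n)$ \algc{Round and correct the parent} \label{line:correct}
\ENDWHILE
\RETURN $(U_n,\tth_n)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:tree} is called at the start of every round. We call one pass through its loop an \emph{update}. Line~\ref{line:rankone} maintains a matrix $U_n$ that follows $V_t$ within a factor of two and changes by rank one at each update. Line~\ref{line:parent} assigns to update $n$ a parent $p$, as in a binary counter. The norms of $U_n$ and $U_p$ agree on a subspace of codimension at most $n-p$, so the parent's estimate needs correcting in at most $n-p$ directions. Lines~\ref{line:span}--\ref{line:correct} round the base estimate in those directions and keep the parent's estimate in the others.

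The schedule has two effects. An update of level $j$ rounds at most $2^j$ coordinates and occurs at most once in $2^j$ updates, so $N$ updates round at most $HN$ coordinates in total. Also, levels increase from child to parent, so each estimate carries the errors of at most $H$ roundings. This leads to the following theorem, proved in Appendix~\ref{app:tree}.

\begin{theorem}[\textbf{Confidence and Replicability of \RepTree}]
\label{thm:tree}
Let Assumption~\ref{asmp:main} hold, and let the base estimator be $\beta_0$-accurate and $\nu$-stable with $\beta_0\ge\sqrt\lambda S$. Fix $\rho\in(0,1)$ and set $\alpha=6\nu HD/\rho$. Suppose each $a_t$ is a deterministic function of $A_t$ and the pair $(U,\tth)$ returned in round $t$. Then:
\begin{enumerate}
\item[(i)] There are at most $D/\log2$ updates, and in every round $U\preceq V_t\preceq2U$.
\item[(ii)] With probability at least $1-\delta$, in every round $\|\tth-\ts\|_U\le\sqrt H\,(\beta_0+\alpha)$.
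\item[(iii)] With probability at least $1-\rho$, two runs with a common seed return the same pairs in all rounds.
\end{enumerate}
The same conclusions hold with $\alpha=6\nu\sqrt d\,HD/\rho$ if each $Q_n$ is replaced by \emph{grid rounding}, which maps $z\in\R^k$ to the center of its cell in a uniformly shifted cubic grid of width $2\alpha/\sqrt k$.
\end{theorem}

\subsection{Comparison with Replicable Ridge Regression}

The estimator \RepRidge\ of \citet{deb} whitens the ridge estimate and rounds it on a cubic grid. A single call has confidence radius $\tO(d^{3/2}/\rho)$. In a bandit run, $\rho$ is divided among $\tO(d)$ calls, and the radius grows to $\tO(d^{5/2}/\rho)$. Theorem~\ref{thm:tree} gives $\tO(d/\rho)$ for the whole run. We take the whitening step from \RepRidge. Roundings that do better than the cubic grid are known \citep{charikar,kindler} and have been used for replicable mean estimation \citep{karbasi,hopkins}. Substituting one into \RepRidge\ saves a factor of $\sqrt d$. The remaining factor of $d$ comes from the low-rank corrections.

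The dyadic schedule is modeled on the binary mechanism for private counting \citep{dwork,chan}, which \citet{shariff} applied to linear bandits. There the leaves are rounds and every node releases a full-dimensional statistic. Here the leaves are rank-one increments of $U_n$, and the dimension of a node is at most the number of leaves below it. Updating rarely goes back to \citet{abbasi}, and eigenvalue triggers appear in recent work on private bandits \citep{sarmasarkar,zhou}.

\section{Replicable Linear Bandit}
\label{sec:linear}

Algorithm~\ref{alg:ucb} acts optimistically with respect to the ellipsoid supplied by \RepTree. Rewards influence its actions only through the rounded estimates, so it inherits replicability from Theorem~\ref{thm:tree}.

\begin{algorithm}[t]
\caption{Optimism with Dyadic Corrections (\RepTreeUCB)}
\label{alg:ucb}
\begin{algorithmic}[1]
\REQUIRE A $\beta_0$-accurate and $\nu$-stable base estimator, regularization $\lambda$, horizon $T$, target $\rho$
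\STATE Set $\alpha$ as in Theorem~\ref{thm:tree} and $\tb\gets\sqrt H(\beta_0+\alpha)$
\FOR{$t=1$ to $T$}
  \STATE Compute $V_t$ and $\hth_t$, and set $(U,\tth)\gets\RepTree(\alpha,V_t,\hth_t)$
  \STATE Observe $A_t$ and play $a_t\in\arg\max_{a\in A_t}\{\mu(\ip{a}{\tth})+k_\mu\tb\,\|a\|_{U^{-1}}\}$ \algc{Fixed tie-breaking}
  \STATE Observe $r_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our main upper bound follows. Its proof is in Appendix~\ref{app:ucb}.

\begin{theorem}[\textbf{Replicability and Regret of \RepTreeUCB}]
\label{thm:main}
Let Assumption~\ref{asmp:main} hold with $\mu(x)=x$, and fix $\rho,\delta\in(0,1)$. Run \RepTreeUCB\ with the ridge estimator, $\beta_0=\beta$ and $\nu=\sigma$. The algorithm is $\rho$-replicable, and with probability at least $1-\delta$,
\[
\Reg(T)\le\Big(\frac{24\,\sigma H^{3/2}D}{\rho}+4\sqrt H\,\beta+2G\Big)\sqrt{TD}.
\]
With grid rounding, the same holds with the first term in the parentheses multiplied by $\sqrt d$.
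\end{theorem}

\begin{remark}[\textbf{Regret Improvement}]
Let $\sigma=L=S=\lambda=1$, $T\ge2$ and $\delta=1/T$. Then $D\ge\log(1+T)$, so $\beta=\cO(\sqrt D)$ and
\begin{equation}
\label{eq:upper}
\E[\Reg(T)]=\cO\Big((\log2d)^{3/2}\,\frac{(d\log T)^{3/2}\sqrt T}{\rho}\Big).
\end{equation}
The bound of \citet{deb} is of order $dD^2\sqrt T/\rho$, which is $d^3\log^2(T)\sqrt T/\rho$ for $T\ge d^2$. Theorem~\ref{thm:main} also removes their condition $\rho>3\delta$.
\end{remark}

\begin{remark}[\textbf{Computation}]
We do not know a polynomial-time implementation of ball rounding. With grid rounding, each round and each update of \RepTree\ uses a constant number of standard operations on $d\times d$ matrices, and the regret is $\tO(d^2\sqrt T/\rho)$. The maximization over $A_t$ has the same form as in \RepLinUCB.
\end{remark}

\begin{remark}[\textbf{Analysis}]
The proof needs the noise in a $k$-dimensional projection of the whitened estimate to have size $\sigma\sqrt k$. The projection depends on past actions, and for such projections \eqref{eq:selfnorm} gives only about $\sigma\sqrt D$. We therefore compare each run with a \emph{reference run} that has the same seed and noiseless rewards. The actions and projections of the reference run do not depend on the noise, so a second-moment calculation suffices. \citet{dueling} use a reference run of this kind for finite dueling bandits.
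\end{remark}

\section{Lower Bounds}
\label{sec:lower}

In this section $\mu(x)=x$, $L=S=1$, and the noise is independent standard Gaussian. The constant $c>0$ is universal. Both theorems are proved in Appendix~\ref{app:lower}. The first concerns a single action set that is known to the learner.

\begin{theorem}[\textbf{Unit Ball}]
\label{thm:ball}
Let $d\ge60$, $T\ge1$ and $0<\rho\le1/16$, and let every $A_t$ be the Euclidean unit ball. For each $\rho$-replicable algorithm there is $\ts$ with $\|\ts\|\le1$ and
\[
\E[\Reg(T)]\ge c\min\Big\{T,\ \frac{d^{3/2}\sqrt T}{\rho}\Big\}.
\]
\end{theorem}

The second shows that the power of $\log T$ in \eqref{eq:upper} is necessary when the action sets vary.

\begin{theorem}[\textbf{Two Actions per Round}]
\label{thm:two}
Let $d\ge2$, $0<\rho\le1/16$ and $T\ge(4d^2/\rho)^4$. For each $\rho$-replicable algorithm there are $\ts$ with $\|\ts\|\le1$ and a fixed sequence of two-element subsets $A_1,\dots,A_T$ of the unit ball such that
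\[
\E[\Reg(T)]\ge c\,\frac{(d\log T)^{3/2}\sqrt T}{\rho}.
\]
\end{theorem}

\begin{remark}[\textbf{Price of Replicability}]
By \eqref{eq:upper} and Theorem~\ref{thm:ball}, the minimax regret is $\widetilde\Theta(\min\{T,d^{3/2}\sqrt T/\rho\})$. For long horizons, replicability therefore costs a factor $\widetilde\Theta(\sqrt d/\rho)$. With two actions per round the unconstrained rate is $\widetilde\Theta(\sqrt{dT})$ \citep{chu,li}, so there the cost is $\widetilde\Theta(d/\rho)$. In the range of Theorem~\ref{thm:two}, the upper and lower bounds differ by $\cO((\log2d)^{3/2})$, uniformly in $T$ and $\rho$.
\end{remark}

\begin{remark}[\textbf{Comparison with Prior Work}]
Both proofs start from an idea of \citet{impagliazzo}: output probabilities vary continuously with the instance, so replication fails near a point where the likely output changes. \citet{komiyama} and \citet{cost} develop this idea for multi-armed bandits, and the latter also work with the most likely action sequence.

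For Theorem~\ref{thm:ball} we follow the isoperimetric approach of \citet{hopkins}. The new difficulty is that every action sequence has its own information ellipsoid, which the algorithm controls. We use the Brunn--Minkowski inequality, which needs only the volume of that ellipsoid.

Theorem~\ref{thm:two} rests on the accumulation of failure probabilities over sequential decisions, as does the lower bound of \citet{composition}. We embed $\Theta(d\log T)$ dependent decisions in a single oblivious instance. The use of geometrically scaled actions to gain factors of $\log T$ comes from the non-replicable lower bound of \citet{li}.
\end{remark}

\section{Replicable Generalized Linear Bandits}
\label{sec:glm}

We now turn to the model of \citet{filippi}, under the conditions on the link used by \citet{deb}.

\begin{assumption}[\textbf{Generalized linear bandit}]
\label{asmp:glm}
Assumption~\ref{asmp:main} holds and $\ts$ lies in a known closed convex set $\Theta$. The link $\mu$ is continuously differentiable, and $\mu'(\ip{a}{\theta})\ge c_\mu>0$ for all $\theta\in\Theta$ and $a\in\bigcup_tA_t$. We write $\cmu:=\min\{1,c_\mu\}$.
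\end{assumption}

\paragraph{Smoothed GLM estimation.}
Let $b'=\mu$. For $q\in\R^d$ define
\[
\Phi_t(q):=\arg\max_{\theta\in\Theta}\Big\{\ip{q}{\theta}-\sum_{s<t}b(\ip{a_s}{\theta})-\frac\lambda2\|\theta\|^2\Big\}.
\]
The penalized quasi-likelihood estimator is $\Phi_t(\sum_{s<t}a_sr_s)$. It is a nonlinear function of the noise, and its Lipschitz property alone gives stability only with $\nu$ of order $\sigma\sqrt d/\cmu$. We use instead the deterministic average
\begin{equation}
\label{eq:smooth}
\hth_t:=\E_{g\sim N(0,I_d)}\,\Phi_t\Big(\sum_{s<t}a_sr_s+4\sigma\sqrt d\;V_t^{1/2}g\Big).
\end{equation}
Averaging adds a bias of order $d$, which is comparable to the rounding error we already accept. In exchange, the stability parameter no longer depends on $d$.

\begin{theorem}[\textbf{Replicability and Regret for Generalized Linear Bandits}]
\label{thm:glm}
Let Assumption~\ref{asmp:glm} hold and fix $\rho,\delta\in(0,1)$. Run \RepTreeUCB\ with the base estimator \eqref{eq:smooth}, $\beta_0=(\beta+4\sigma d)/\cmu$ and $\nu=2\sigma/\cmu$. The algorithm is $\rho$-replicable, and with probability at least $1-\delta$,
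\[
\Reg(T)\le\bigg(\frac{4k_\mu\sqrt H}{\cmu}\Big(\frac{12\,\sigma HD}{\rho}+\beta+4\sigma d\Big)+2G\bigg)\sqrt{TD}.
\]
\end{theorem}

For constant $\sigma,L,S,\lambda$ the bound is $\tO\big(\frac{k_\mu}{\cmu}d^{3/2}\sqrt T/\rho\big)$. The proof is in Appendix~\ref{app:glm}.

\section{Conclusion}

The minimax regret of $\rho$-replicable linear bandits is $d^{3/2}\sqrt T/\rho$, up to logarithmic factors and the trivial cap of order $T$. Optimism attains this rate when the estimate is corrected in few directions at a time, and the same method covers generalized linear rewards.

Three questions remain. The first is the factor $(\log2d)^{3/2}$ between \eqref{eq:upper} and Theorem~\ref{thm:two}. The second is computational, since our polynomial-time estimator loses a factor of $\sqrt d$; any efficient rounding that satisfies \eqref{eq:round} would remove this loss. The third is the optimal regret for a given fixed action set other than the ball, where the geometry of the set may allow a smaller cost.

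\clearpage
\appendix

\section{Replicable Sequential Regression Proof}
\label{app:tree}

Throughout the appendices, $|C|$ is the Lebesgue measure of a set $C$.

\subsection{Proof of Theorem~\ref{thm:tree}}

We first record the properties of the two roundings. The next three lemmas then prove parts (i), (ii) and (iii), under the hypotheses of the theorem.

\begin{lemma}[\textbf{Rounding}]
\label{lem:round}
Ball rounding satisfies \eqref{eq:round}. Grid rounding satisfies $\|Q(z)-z\|\le\alpha$ and $\PP(Q(z)\ne Q(z'))\le k\|z-z'\|/(2\alpha)$.
\end{lemma}

\begin{proof}
Both error bounds hold by construction. Let $B,B'$ be the balls of radius $\alpha$ around $z,z'$. The first location to arrive in $B\cup B'$ is uniform on that set, and if it lies in $B\cap B'$ then $Q(z)=Q(z')$. Hence the probability of disagreement is at most $2|B\setminus B'|/|B|$.

Let $\kappa_k$ be the volume of the unit ball of $\R^k$, with $\kappa_0=1$. Every line parallel to $z-z'$ meets $B\setminus B'$ in length at most $\|z-z'\|$, so $|B\setminus B'|\le\kappa_{k-1}\alpha^{k-1}\|z-z'\|$. Log-convexity of $\Gamma$ gives $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$, and therefore
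\[
\frac{\kappa_{k-1}}{\kappa_k}=\frac{\Gamma(k/2+1)}{\sqrt\pi\,\Gamma((k+1)/2)}\le\sqrt{\frac{k+1}{2\pi}}\le\sqrt k .
\]
This proves \eqref{eq:round}. For the grid, coordinate $i$ is rounded differently with probability at most $|z_i-z_i'|\sqrt k/(2\alpha)$. Sum over $i$ and use $\|z-z'\|_1\le\sqrt k\|z-z'\|$.
\end{proof}

Let $N:=\lfloor D/\log2\rfloor$, and let $k_n$ be the number of columns of $O_n$. The level $\ell(n)$ of Line~\ref{line:parent} depends only on the integer $n$. The same formula gives $\ell(0)=H-1$.

\begin{lemma}[\textbf{Number and size of updates}]
\label{lem:count}
In every run, $U_n\preceq V_t$ holds throughout round $t$, the returned matrix satisfies $V_t\preceq2U_n$, and there are at most $N$ updates. Moreover, $k_n\le2^{\ell(n)}$ and $\sum_{n=1}^N2^{\ell(n)}\le HN$.
\end{lemma}

\begin{proof}
We have $U_0=V_1$, and $V_t$ increases with $t$. Suppose $U_n\preceq V_t$ and an update occurs. The matrix $W=U_n^{-1/2}V_tU_n^{-1/2}$ has eigenvalue at least $2$ on $v$ and eigenvalues at least $1$ on $v^\perp$. Thus $I+vv^\top\preceq W$, and
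\[
U_{n+1}=U_n^{1/2}(I+vv^\top)U_n^{1/2}\preceq V_t,\qquad\det U_{n+1}=2\det U_n .
\]
By induction and \eqref{eq:potential}, $2^n\lambda^d=\det U_n\le e^D\lambda^d$, so $n\le N$. The loop exits only when $W\prec2I$, which gives $V_t\preceq2U_n$.

If $\ell(n)<H-1$, then $k_n\le n-p=2^{\ell(n)}$. Otherwise $k_n=d\le2^{H-1}$. For each of the $H$ levels $j$, at most $N/2^j$ integers in $[N]$ have level $j$. This gives the last claim.
\end{proof}

\begin{lemma}[\textbf{Confidence bound}]
\label{lem:conf}
Suppose $\|\hth_t-\ts\|_{V_t}\le\beta_0$ for all $t\in[T]$. Then every estimate computed in the run satisfies
\[
\|\tth_n-\ts\|_{U_n}^2\le(H-\ell(n))(\beta_0+\alpha)^2 .
\]
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$ the left side is at most $\lambda S^2\le\beta_0^2$. Now consider update $n\ge1$, made in round $t$, with parent $p$.

\paragraph{Step 1: Split the error into orthogonal parts.}
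Let $\Pi:=I-O_nO_n^\top$. Lines~\ref{line:project} and~\ref{line:correct} give
\[
U_n^{1/2}(\tth_n-\ts)=\Pi\,U_n^{1/2}(\tth_p-\ts)+O_n\Big(O_n^\top U_n^{1/2}(\hth_t-\ts)+Q_n(z_n)-z_n\Big).
\]
The two terms are orthogonal. Since $U_n\preceq V_t$, the second has norm at most $\beta_0+\alpha$. Hence
\begin{equation}
\label{eq:pyth}
\|\tth_n-\ts\|_{U_n}^2\le\|\Pi\,U_n^{1/2}(\tth_p-\ts)\|^2+(\beta_0+\alpha)^2 .
\end{equation}
If $\ell(n)=H-1$, then $\Pi=0$ and we are done. Assume from now on that $\ell(n)<H-1$.

\paragraph{Step 2: The inherited error does not grow.}
Consider the positive definite matrix
\[
U_n^{-1/2}U_pU_n^{-1/2}=I-\sum_{p<j\le n}(U_n^{-1/2}w_j)(U_n^{-1/2}w_j)^\top .
\]
By Line~\ref{line:span}, it acts as the identity on the range of $\Pi$. Being symmetric, it also preserves the orthogonal complement of that range, and it is positive there. So it dominates $\Pi$, which means $U_n^{1/2}\Pi U_n^{1/2}\preceq U_p$. The first term on the right of \eqref{eq:pyth} is therefore at most $\|\tth_p-\ts\|_{U_p}^2$.

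\paragraph{Step 3: The parent has a higher level.}
Since $n$ is an odd multiple of $2^{\ell(n)}$, the integer $p=n-2^{\ell(n)}$ is divisible by $2^{\ell(n)+1}$. Thus $\ell(p)\ge\ell(n)+1$, and the induction hypothesis for $p$ completes the proof.
\end{proof}

\begin{lemma}[\textbf{Agreement with the reference run}]
\label{lem:ref}
Let the reference run use the same seed and action sets as the actual run, but receive reward $\mu(\ip{a}{\ts})$ whenever it plays $a$. With probability at least $1-\rho/2$, the two runs return the same pairs in all rounds.
\end{lemma}

\begin{proof}
We mark quantities of the reference run with $\circ$. They are functions of $\omega$ alone. Let $\zeta$ be the environment's randomness in the actual run, and let $(\varepsilon_s)$ be that run's noise.

Let $\cM_n$ be the event that, for every $j\le n$, either neither run makes a $j$th update, or both make it in the same round and $\tth_j=\tth_j^\circ$. The event $\cM_0$ is certain. Fix $n\in[N]$, and let $t$ be the round of the reference run's $n$th update, with $t=\infty$ if there is none.

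\paragraph{Step 1: The runs can separate only at a rounding.}
The actions, the loop condition, and the objects $V_s,w_j,U_j,O_j$ are all determined by the action sets and the previously computed estimates $\tth_i$. So on $\cM_{n-1}$ they coincide in the two runs until $\tth_n$ is computed, or until the end if $t=\infty$. In particular, by Lemma~\ref{lem:count}, the runs return the same pairs throughout on $\cM_N$.

Let $\mathcal B:=\cM_{n-1}\cap\{t<\infty\}$. On $\mathcal B$ both runs make update $n$ in round $t$, with the same $U_n$, $O_n$ and $\tth_p$. Hence
\[
\cM_{n-1}\setminus\cM_n\subseteq\mathcal B\cap\{Q_n(z_n)\ne Q_n(z_n^\circ)\}.
\]
The event $\mathcal B$ and the vectors $z_n,z_n^\circ$ are determined by $(\zeta,\omega_1,\dots,\omega_{n-1})$, which is independent of $\omega_n$. By \eqref{eq:round} and Lemma~\ref{lem:count},
\begin{equation}
\label{eq:firstsplit}
\PP(\cM_{n-1}\setminus\cM_n)\le\frac{2\cdot2^{\ell(n)/2}}{\alpha}\,\E\big[\mathbf 1_{\mathcal B}\,\|z_n-z_n^\circ\|\big].
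\end{equation}

\paragraph{Step 2: Bound the projected noise.}
On $\{t<\infty\}$, let $\hth'$ be the base estimator applied to the hybrid data
\[
\big(a_s^\circ,\ \mu(\ip{a_s^\circ}{\ts})+\varepsilon_s\big)_{s<t},
\]
and set $\xi:=(O_n^\circ)^\top(U_n^\circ)^{1/2}(\hth'-\hth_t^\circ)$. On $\{t=\infty\}$ set $\xi:=0$. On $\mathcal B$ the hybrid data are the actual data, so $z_n-z_n^\circ=\xi$. Therefore $\mathbf 1_{\mathcal B}\|z_n-z_n^\circ\|\le\|\xi\|$ everywhere, and we need not condition on $\mathcal B$.

Condition on $\omega$ only. Then $t$ and all reference quantities are deterministic, while $(\varepsilon_s)$ is still conditionally $\sigma$-sub-Gaussian by Assumption~\ref{asmp:main}. The coordinate of $\xi$ that corresponds to a column $o$ of $O_n^\circ$ is
\[
\big\langle v,(V_t^\circ)^{1/2}(\hth'-\hth_t^\circ)\big\rangle,\qquad v:=(V_t^\circ)^{-1/2}(U_n^\circ)^{1/2}o .
\]
We have $\|v\|\le1$ because $U_n^\circ\preceq V_t^\circ$. Stability now gives $\E[\|\xi\|^2\mid\omega]\le\nu^22^{\ell(n)}$, and so $\E\|\xi\|\le\nu2^{\ell(n)/2}$.

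\paragraph{Step 3: Sum over updates.}
By \eqref{eq:firstsplit}, Step 2 and Lemma~\ref{lem:count},
\[
\PP(\cM_N^c)\le\frac{2\nu}{\alpha}\sum_{n=1}^N2^{\ell(n)}\le\frac{2\nu HD}{\alpha\log2}=\frac{\rho}{3\log2}\le\frac\rho2 .
\]
For grid rounding, Lemma~\ref{lem:round} and $k_n\le d$ give \eqref{eq:firstsplit} with an extra factor of at most $\sqrt d$. The larger value of $\alpha$ cancels this factor.
\end{proof}

Part (i) of Theorem~\ref{thm:tree} is contained in Lemma~\ref{lem:count}. Part (ii) follows from Lemma~\ref{lem:conf} and accuracy. Two runs with a common seed have the same reference run, so part (iii) follows from Lemma~\ref{lem:ref} and a union bound. \qed

\section{Replicable Linear Bandit Proof}
\label{app:ucb}

\subsection{Proof of Theorem~\ref{thm:main}}

The following lemma applies to any link and any base estimator.

\begin{lemma}[\textbf{Guarantee for \RepTreeUCB}]
\label{lem:ucb}
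Let Assumption~\ref{asmp:main} hold, and let the base estimator be $\beta_0$-accurate and $\nu$-stable with $\beta_0\ge\sqrt\lambda S$. Then Algorithm~\ref{alg:ucb} is $\rho$-replicable, and with probability at least $1-\delta$,
\[
\Reg(T)\le\big(4k_\mu\sqrt H(\beta_0+\alpha)+2G\big)\sqrt{TD}.
\]
\end{lemma}

\begin{proof}
The action $a_t$ is a deterministic function of $A_t$ and $(U,\tth)$. So Theorem~\ref{thm:tree} applies, and its part (iii) gives replicability.

On the event of part (ii), in every round and for every $a$,
\[
|\mu(\ip{a}{\tth})-\mu(\ip{a}{\ts})|\le k_\mu\tb\,\|a\|_{U^{-1}} .
\]
The score of $a_t$ is thus at least the optimal mean reward, and it exceeds the mean reward of $a_t$ by at most $2k_\mu\tb\|a_t\|_{U^{-1}}$. Part (i) gives $\|a_t\|_{U^{-1}}\le\sqrt2\|a_t\|_{V_t^{-1}}$. Hence the regret of round $t$ is at most
\[
\min\big\{G,\,2\sqrt2\,k_\mu\tb\|a_t\|_{V_t^{-1}}\big\}\le\big(G+2\sqrt2\,k_\mu\tb\big)\min\big\{1,\|a_t\|_{V_t^{-1}}\big\}.
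\]
By Cauchy--Schwarz and \eqref{eq:potential}, the minima on the right sum to at most $\sqrt{2TD}$.
\end{proof}

It remains to check Definition~\ref{def:base} for the ridge estimator. We have $\hth_t-\ts=V_t^{-1}(\sum_{s<t}a_s\varepsilon_s-\lambda\ts)$, so \eqref{eq:selfnorm} gives $\beta$-accuracy. For deterministic actions, let $\xi_t:=V_t^{-1/2}\sum_{s<t}a_s\varepsilon_s$. Iterated conditioning gives
\begin{equation}
\label{eq:subg}
\E e^{\ip{v}{\xi_t}}\le\exp\Big(\frac{\sigma^2}{2}\sum_{s<t}\ip{v}{V_t^{-1/2}a_s}^2\Big)\le e^{\sigma^2\|v\|^2/2}\qquad\text{for all }v\in\R^d,
\end{equation}
and hence $\E\ip{v}{\xi_t}^2\le\sigma^2\|v\|^2$. Since $V_t^{1/2}(\hth_t-\hth_t^\circ)=\xi_t$, the estimator is $\sigma$-stable. Theorem~\ref{thm:main} is now Lemma~\ref{lem:ucb} with $\alpha=6\sigma HD/\rho$, or with $\alpha=6\sigma\sqrt dHD/\rho$ for grid rounding. \qed

\section{Lower Bound Proofs}
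\label{app:lower}

Fix an algorithm, a seed $\omega$ and action sets $A_1,\dots,A_t$. For $y=(y_1,\dots,y_t)\in A_1\times\dots\times A_t$ and $\theta\in\R^d$, let $p_y(\theta)$ be the probability over the noise that the first $t$ actions equal $y$ when the parameter is $\theta$. Let $m_t(\theta):=\sup_yp_y(\theta)$, where $y$ ranges over sequences of length $t$, and let $m_0:=1$. These quantities do not depend on later action sets.

\begin{lemma}[\textbf{Likely action sequences}]
\label{lem:likely}
For all $y$, $\theta$ and $\theta'$,
\begin{equation}
\label{eq:lip}
|p_y(\theta)-p_y(\theta')|\le\frac12\Big(\sum_{s\le t}\ip{y_s}{\theta-\theta'}^2\Big)^{1/2}.
\end{equation}
On any instance, $m_t$ is nonincreasing in $t$. If the algorithm is $\rho$-replicable on that instance, then $\E_\omega[1-m_t]\le\rho$ and $\PP_\omega(m_t\le3/4)\le4\rho$ for all $t\le T$.
\end{lemma}

\begin{proof}
Given the seed and the action sets, the actions are a deterministic function of the rewards. Let $Z_y\subseteq\R^t$ be the set of reward sequences that produce $y$. By induction over rounds, the run plays $y$ if and only if $(\ip{y_s}{\theta}+\varepsilon_s)_{s\le t}\in Z_y$. So $p_y(\theta)$ is the measure of $Z_y$ under a Gaussian with identity covariance and mean $(\ip{y_s}{\theta})_{s\le t}$. Pinsker's inequality gives \eqref{eq:lip}.

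A sequence is no more likely than its prefix, so $m_t$ is nonincreasing. Given $\omega$, two independent runs agree through round $t$ with probability $\sum_yp_y^2\le m_t$. Hence $\E_\omega m_t\ge1-\rho$, and Markov's inequality gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}

Let $B_r$ be the ball of radius $r$ centered at the origin, and let $\vr(C):=(|C|/|B_1|)^{1/d}$. The Brunn--Minkowski inequality states that $\vr(C+E)\ge\vr(C)+\vr(E)$ for nonempty $\sigma$-compact sets $C,E\subset\R^d$. Set
\[
\gamma:=\frac1{60},\qquad J:=\Big\lfloor\frac1{5\rho}\Big\rfloor,\qquad
\epsilon:=\frac12\min\Big\{\sqrt{\frac dT},\ \frac1{Jd}\Big\},\qquad R:=Jd\epsilon\le\frac12 .
\]
Since $\rho\le1/16$, we have $J\ge1/(7\rho)$, and so $RT\ge\frac1{14}\min\{T,d^{3/2}\sqrt T/\rho\}$. It therefore suffices to derive a contradiction from the assumption
\begin{equation}
\label{eq:contra}
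\E_\theta[\Reg(T)]\le\gamma^2RT/12\qquad\text{for all }\theta\in B_R .
\end{equation}

For a sequence $y$ of length $T$, let $\bar y:=\frac1T\sum_ty_t$ and $\mathcal L_y:=\operatorname{span}\{\bar y\}$. For $j=0,\dots,J$ define
\[
C_y^j:=\big\{\theta:\ \|\theta\|\le R+j\epsilon,\ \ \dist(\theta,\mathcal L_y)\le\gamma R+j\epsilon,\ \ p_y(\theta)>3/4\big\},\qquad
F_j:=\frac{\E_\omega\sum_y|C_y^j|}{|B_R|}.
\]
For a fixed seed the sets $\{p_y>1/2\}$ are open and disjoint, so only countably many of the cells $C_y^j$ are nonempty. Since $J\epsilon=R/d$, all cells lie in $B^+:=B_{R(1+1/d)}$. We have $B^+\subseteq B_1$ and $|B^+|\le e|B_R|$. In particular $F_J\le e$. We will show that \eqref{eq:contra} forces $F_J\ge3$.

\paragraph{Step 1: Low regret gives $F_0\ge1/2$.}
Fix $\theta\in B_R$. The regret of $y$ is $T(\|\theta\|-\ip{\bar y}{\theta})$. Call $y$ \emph{good} if this is at most $\gamma^2RT/2$. For good $y$, using $\|\bar y\|\le1$,
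\[
\dist(\theta,\mathcal L_y)^2\le\big\|\theta-\|\theta\|\,\bar y\big\|^2\le2\|\theta\|\big(\|\theta\|-\ip{\bar y}{\theta}\big)\le\gamma^2R^2 .
\]
By \eqref{eq:contra} and Markov's inequality, the played sequence fails to be good with probability at most $1/6$. Hence the seeds for which some $y$ that is not good has $p_y(\theta)>3/4$ have probability at most $\frac43\cdot\frac16=\frac29$. By Lemma~\ref{lem:likely}, the seeds for which no $y$ has $p_y(\theta)>3/4$ have probability at most $4\rho\le\frac14$. For every other seed, $\theta\in\bigcup_yC_y^0$. Integrating over $\theta\in B_R$ gives $F_0\ge1/2$.

\paragraph{Step 2: Enlarge each cell by its information ellipsoid.}
Define
\[
E_y:=\Big\{x\in\R^d:\ \|x\|^2+\frac dT\sum_{t=1}^T\ip{y_t}{x}^2\le\epsilon^2\Big\}\subseteq B_\epsilon .
\]
The matrix $I+\frac dT\sum_ty_ty_t^\top$ has trace at most $2d$, so its determinant is at most $2^d$. Therefore $\vr(E_y)\ge\epsilon/\sqrt2$.

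Since $d\ge60$, we have $j\epsilon\le R/d\le\gamma R$. So $C_y^j$ lies in a cylinder of half-length $2R$ and radius $2\gamma R$. That cylinder lies in an ellipsoid with one semi-axis $2\sqrt2R$ and $d-1$ semi-axes $2\sqrt2\gamma R$. Thus
\[
\vr(C_y^j)\le2\sqrt2\,\gamma R\cdot60^{1/d}\le3\sqrt2\,\gamma R .
\]
The Brunn--Minkowski inequality now gives
\begin{equation}
\label{eq:bm}
|C_y^j+E_y|\ge\Big(1+\frac{\epsilon}{6\gamma R}\Big)^d|C_y^j|\ge\Big(1+\frac{d\epsilon}{6\gamma R}\Big)|C_y^j|=\Big(1+\frac{10}{J}\Big)|C_y^j| .
\end{equation}

\paragraph{Step 3: Locate the added volume.}
Let $j<J$. For $x\in E_y$ we have $\sum_t\ip{y_t}{x}^2\le\epsilon^2T/d\le1/4$. By \eqref{eq:lip}, $p_y>1/2$ on $C_y^j+E_y$. These enlarged sets are therefore disjoint for different $y$.

Each point of $C_y^j+E_y$ satisfies the two geometric constraints that define $C_y^{j+1}$. So either it belongs to $C_y^{j+1}$, or it has $1/2<p_y\le3/4$, in which case $m_T=p_y\le3/4$. Consequently
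\[
\sum_y|C_y^j+E_y|\le\sum_y|C_y^{j+1}|+\big|\{\theta\in B^+:m_T(\theta)\le3/4\}\big| .
\]
By Lemma~\ref{lem:likely} and Fubini's theorem, the last term has expectation at most $4e\rho|B_R|$.

\paragraph{Step 4: Iterate.}
We have $4e\rho\le4e/(5J)\le5/(2J)$. Step 3 and \eqref{eq:bm} give
\[
F_{j+1}\ge\Big(1+\frac{10}J\Big)F_j-\frac5{2J}.
\]
If $F_j\ge1/2$, then $F_{j+1}\ge F_j+5/(2J)$. Starting from Step 1, we obtain $F_J\ge3>e$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

We draw the instance from a prior, independently of the seed, and bound the average regret from below. Set
\[
K:=\Big\lceil\frac{\log_2T}8\Big\rceil,\qquad M:=(d-1)K,\qquad n:=\Big\lfloor\frac TM\Big\rfloor,\qquad
\Lambda:=\frac{M}{2^{13}\rho},\qquad\gamma:=\frac{\Lambda}{\sqrt n}.
\]
We have $4^K\le4T^{1/4}$ and $M\le4dT^{1/4}\le\sqrt T$. In particular $n\ge T/(2M)$.

\paragraph{Step 1: The instance.}
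Let $\Delta_l:=2^{-l}/(2\sqrt d)$. Put $\theta_d=1/2$, and draw $\theta_1,\dots,\theta_{d-1}$ independently and uniformly from $[-\Delta_0,\Delta_0)$. Then $\|\theta\|\le1$.

There are $M$ consecutive phases of $n$ rounds each. Any remaining rounds offer $\{e_d,-e_d\}$. Write the index of a phase as $i=(j-1)K+l+1$, with $j\in[d-1]$ and $0\le l<K$. Divide $[-\Delta_0,\Delta_0)$ into $2^l$ equal half-open intervals, and let $c_i$ be the midpoint of the one that contains $\theta_j$. Every round of phase $i$ offers $\{v_i,-v_i\}$, where
\[
v_i:=\frac{\gamma}{\Delta_l}(e_j-2c_ie_d),\qquad\text{so that}\qquad
\ip{v_i}{\theta}=\gamma u_i,\quad u_i:=\frac{\theta_j-c_i}{\Delta_l}\in[-1,1).
\]
Thus phase $i$ asks for the next binary digit of $\theta_j$. The action sets are determined by $\theta$, so they are oblivious. They lie in the unit ball: using $|2c_i|\le1$, $M\le dK$ and $K^{3/2}\le2^K$,
\[
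\|v_i\|\le2^K\sqrt{2d}\,\gamma\le\frac{2^K\sqrt d\,M^{3/2}}{\rho\sqrt T}\le\frac{4^Kd^2}{\rho\sqrt T}\le\frac{4d^2}{\rho T^{1/4}}\le1 .
\]

Let $\pi_i:=m_{in}$ be the largest probability of an action sequence through the end of phase $i$, and let $f_i:=\pi_{i-1}-\pi_i$. Both are functions of $(\omega,\theta)$. By Lemma~\ref{lem:likely},
\begin{equation}
\label{eq:budget}
f_i\ge0,\qquad\sum_{i=1}^M\E f_i\le\rho,\qquad\PP(\pi_i\le3/4)\le\frac14 .
\end{equation}

\paragraph{Step 2: Vary one coordinate within its interval.}
Fix $i=(j-1)K+l+1$. Let $\cG_i$ be the $\sigma$-field generated by $\omega$, $c_i$ and all coordinates of $\theta$ other than $\theta_j$. Given $\cG_i$, the action sets of phases $1,\dots,i$ are fixed, and $u:=u_i$ is uniform on $[-1,1)$. We regard $\pi_0,\dots,\pi_i$ as functions of $u$.

For $0\le k\le l$, changing $u$ by $x$ changes the mean rewards in phase $i-k$ by $\pm\gamma2^{-k}x$. It does not change the mean rewards before phase $i-l$. By \eqref{eq:lip}, $\pi_{i-l-1}$ is constant, and $\pi_{i-k}$ is Lipschitz with constant
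\[
\frac12\Big(n\gamma^2\sum_{k'\ge k}4^{-k'}\Big)^{1/2}\le\Lambda2^{-k}.
\]
Hence $f_{i-k}$ is $2\Lambda2^{-k}$-Lipschitz for $0\le k\le l$.

Call phase $i$ \emph{frozen} if $\pi_i(u)>1/2$ for all $u$. Call it \emph{active} if $\pi_i(u')>3/4$ and $\pi_i(u'')\le1/2$ for some $u',u''$. Both events belong to $\cG_i$. If neither occurs, then $\pi_i(u)\le3/4$ for all $u$. By \eqref{eq:budget}, this has probability at most $1/4$.

\paragraph{Step 3: Few phases are active.}
Suppose phase $i$ is active, and let $o_k:=|f_{i-k}(u')-f_{i-k}(u'')|$. Since $\pi_i=\pi_{i-l-1}-\sum_{k=0}^lf_{i-k}$, we have $\sum_{k=0}^lo_k\ge1/4$.

If the values of a nonnegative $\kappa$-Lipschitz function at two points differ by $o$, then the points are at least $o/\kappa$ apart and the larger value is at least $o$. The integral of the function between them is therefore at least $o^2/(2\kappa)$. As $u$ has density $1/2$, it follows that $\E[f_{i-k}\mid\cG_i]\ge2^ko_k^2/(8\Lambda)$. By Cauchy--Schwarz and $\sum_{k\ge0}2^{-k/2}<4$,
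\[
\sum_{k=0}^l2^{-k/2}\,\E[f_{i-k}\mid\cG_i]\ge\frac1{8\Lambda}\sum_{k=0}^l2^{k/2}o_k^2\ge\frac1{8\Lambda}\cdot\frac{(1/4)^2}{4}=\frac1{512\Lambda}.
\]
The left side is nonnegative when the phase is not active. Take expectations and sum over $i$. Each $\E f_{i'}$ receives total weight less than $4$, so \eqref{eq:budget} gives
\[
\sum_{i=1}^M\PP(\text{phase }i\text{ is active})\le2048\,\Lambda\rho=\frac M4 .
\]
Combined with Step 2, this shows that the expected number of frozen phases is at least $M/2$.

\paragraph{Step 4: Frozen phases have large regret.}
Suppose phase $i$ is frozen. As $y$ ranges over action sequences through phase $i$, the sets $\{u:p_y>1/2\}$ are disjoint, relatively open, and cover $[-1,1)$. By connectedness, a single sequence $y$ has $p_y>1/2$ for every $u$.

Each action of $y$ in phase $i$ has regret $2\gamma|u|$ for one sign of $u$ and zero for the other. Its regret averaged over $u$ is $\gamma/2$. So the expected regret of phase $i$ given $\cG_i$ is at least $n\gamma/4$. Summing over phases,
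\[
\E[\Reg(T)]\ge\frac M2\cdot\frac{n\gamma}4=\frac{M^2\sqrt n}{2^{16}\rho}\ge\frac{M^{3/2}\sqrt T}{2^{17}\rho}.
\]
Some instance has at least this average regret, and $M\ge(d\log_2T)/16$. \qed

\section{Replicable Generalized Linear Bandit Proof}
\label{app:glm}

\subsection{Gaussian Smoothing}

The next lemma shows that a smoothed Lipschitz function has dimension-free fluctuations under any sub-Gaussian input. We use the Gaussian Poincar\'e inequality: a $\tau$-Lipschitz function of $g\sim N(0,I_d)$ has variance at most $\tau^2$.

\begin{lemma}[\textbf{Smoothing}]
\label{lem:smooth}
Let $F:\R^d\to\R$ be $1$-Lipschitz, let $\tau:=4\sigma\sqrt d$, and let $\phi(x):=\E_gF(x+\tau g)$. If a random vector $\xi$ satisfies $\E e^{\ip{v}{\xi}}\le e^{\sigma^2\|v\|^2/2}$ for all $v$, then $\E(\phi(\xi)-\phi(0))^2\le4\sigma^2$.
\end{lemma}

\begin{proof}
Let $g'$ and $\xi'$ be copies of $g$ and $\xi$, with all four vectors independent. The identity $e^{\|x\|^2/2}=\E_ge^{\ip{g}{x}}$ and the hypothesis on $\xi$ give
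\begin{equation}
\label{eq:sqexp}
\E\exp\Big(\frac{\|\xi\|^2}{4d\sigma^2}\Big)\le\E\exp\Big(\frac{\|g\|^2}{4d}\Big)=\Big(1-\frac1{2d}\Big)^{-d/2}\le\sqrt2 .
\end{equation}

\paragraph{Step 1: Separate the linear term.}
Let $f(g):=F(\tau g)-\phi(0)$. Then $\E f=0$ and $\E f^2\le\tau^2$. Define
\[
\psi_x(g):=\exp\Big(\frac{\ip{g}{x}}{\tau}-\frac{\|x\|^2}{2\tau^2}\Big)-1-\frac{\ip{g}{x}}{\tau}.
\]
A Gaussian change of measure gives
\[
\phi(x)-\phi(0)=\ip{w}{x}+\E_g[f\psi_x],\qquad w:=\E_g[f(g)\,g]/\tau .
\]
By Cauchy--Schwarz $\|w\|\le1$, so $\E\ip{w}{\xi}^2\le\sigma^2$. By the triangle inequality in $L^2$, it remains to show that $\E_\xi(\E_g[f\psi_\xi])^2\le\sigma^2$.

\paragraph{Step 2: Bound the remainder by a kernel.}
Direct integration gives $\E_g[\psi_x\psi_{x'}]=h(\ip{x}{x'}/\tau^2)$, where $h(s):=e^s-1-s$. In particular $\E\psi_\xi(g)^2<\infty$ by \eqref{eq:sqexp}, which justifies the exchanges of expectation below. Let $\mathcal K(g,g'):=\E_\xi[\psi_\xi(g)\psi_\xi(g')]$. Then
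\[
\E\,\mathcal K(g,g')^2=\E_{\xi,\xi'}\big(\E_g[\psi_\xi\psi_{\xi'}]\big)^2=\E\,h\big(\ip{\xi}{\xi'}/\tau^2\big)^2 ,
\]
and Cauchy--Schwarz gives
\[
\E_\xi\big(\E_g[f\psi_\xi]\big)^2=\E\big[f(g)f(g')\mathcal K(g,g')\big]\le\tau^2\Big(\E\,h\big(\ip{\xi}{\xi'}/\tau^2\big)^2\Big)^{1/2}.
\]

\paragraph{Step 3: Independent copies are nearly orthogonal.}
Let $X:=\ip{\xi}{\xi'}/(\sigma^2\sqrt{8d})$. Conditioning on $\xi$ and using \eqref{eq:sqexp},
\[
\E e^{\pm2X}\le\E\exp\Big(\frac{\|\xi\|^2}{4d\sigma^2}\Big)\le\sqrt2,\qquad\text{so}\qquad\E e^{2|X|}\le4 .
\]
We have $\ip{\xi}{\xi'}/\tau^2=\eta X$ with $\eta^2=1/(32d)\le1$. The power series of $h$ gives $|h(\eta X)|\le\eta^2e^{|X|}$. The bound of Step 2 is therefore at most $2\tau^2\eta^2=\sigma^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:glm}}

By Lemma~\ref{lem:ucb}, it suffices to show that \eqref{eq:smooth} is accurate and stable with the stated parameters. Keep $\tau=4\sigma\sqrt d$.

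\paragraph{Step 1: The map $\Phi_t$ is Lipschitz.}
This is the usual strong monotonicity argument \citep{filippi,deb}. Let $\Psi(\theta):=\lambda\theta+\sum_{s<t}\mu(\ip{a_s}{\theta})a_s$. On $\Theta$ its Jacobian dominates $\cmu V_t$. So the objective defining $\Phi_t$ is strongly concave on $\Theta$, and $\Phi_t$ is well defined.

Let $\theta=\Phi_t(q)$ and $\theta'=\Phi_t(q')$. Optimality gives $\ip{q-\Psi(\theta)}{\theta'-\theta}\le0$ and $\ip{q'-\Psi(\theta')}{\theta-\theta'}\le0$. Adding these,
\[
\cmu\|\theta-\theta'\|_{V_t}^2\le\ip{\Psi(\theta)-\Psi(\theta')}{\theta-\theta'}\le\ip{q-q'}{\theta-\theta'} .
\]
Therefore
\begin{equation}
\label{eq:glmlip}
\|\Phi_t(q)-\Phi_t(q')\|_{V_t}\le\|q-q'\|_{V_t^{-1}}/\cmu .
\end{equation}

\paragraph{Step 2: Accuracy.}
We have $\Phi_t(\Psi(\ts))=\ts$ and $\sum_{s<t}a_sr_s-\Psi(\ts)=\sum_{s<t}a_s\varepsilon_s-\lambda\ts$. On the event \eqref{eq:selfnorm}, Jensen's inequality and \eqref{eq:glmlip} give, for all $t\in[T]$,
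\[
\|\hth_t-\ts\|_{V_t}\le\frac{\beta+\tau\,\E\|g\|}{\cmu}\le\frac{\beta+4\sigma d}{\cmu}=\beta_0 .
\]
Also $\beta_0\ge\beta\ge\sqrt\lambda S$.

\paragraph{Step 3: Stability.}
Fix deterministic actions and a unit vector $v$, and let $q^\circ:=\sum_{s<t}\mu(\ip{a_s}{\ts})a_s$. By \eqref{eq:glmlip}, the function
\[
F(x):=\cmu\,\big\langle v,\,V_t^{1/2}\,\Phi_t(q^\circ+V_t^{1/2}x)\big\rangle
\]
is $1$-Lipschitz. With $\phi$ as in Lemma~\ref{lem:smooth} and $\xi_t$ as in \eqref{eq:subg},
\[
\cmu\,\big\langle v,V_t^{1/2}(\hth_t-\hth_t^\circ)\big\rangle=\phi(\xi_t)-\phi(0).
\]
By \eqref{eq:subg} and Lemma~\ref{lem:smooth}, the right side has second moment at most $4\sigma^2$. So the estimator is $(2\sigma/\cmu)$-stable. Lemma~\ref{lem:ucb} with $\alpha=12\sigma HD/(\cmu\rho)$ completes the proof. \qed

\end{document}
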